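\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}

\title{Shrink, Then Step: A Short Proof of the RAPID Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main convergence theorem for RAPID, the accelerated proximal gradient method of Zhang and Saligrama. We split the momentum rule into two operations. The first multiplies the position by $\rho^2$ and the velocity by $\rho$, and the second is a proximal gradient step with undamped momentum. Any point can serve as the center of the shrinking, so we choose a minimizer. The first operation then multiplies the ordinary energy, potential plus kinetic, by at most $\rho^2$, and the second does not increase it. The theorem follows with its exact constant and its full line search term.
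\end{abstract}

\section{Introduction}

Accelerated proximal gradient (APG) methods \cite{N83,BT} reach an objective error of $O(1/T^2)$ in $T$ iterations on the problem
\begin{equation}
\min_{x\in\mathcal X} f(x)=f_1(x)+f_2(x).
\end{equation}
Here $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $f_1:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, and $f_2$ is closed and convex. We set $f_2=+\infty$ outside $\mathcal X$ and fix a minimizer $x^*$ with finite value. All norms are Euclidean.

The RAPID method \cite{ZS} rescales the result of every proximal gradient step by a line search. Its main theorem \cite[Theorem 1]{ZS} subtracts a weighted sum of the squared line search displacements from the usual APG bound. The shortest arguments we know for bounds of this kind fall into two groups.

\textbf{(i) Two test points.} The proximal gradient inequality is applied at $x^*$ and at the previous iterate. The two results are combined with chosen weights, and a square is completed around an auxiliary sequence. This is the proof for FISTA and monotone FISTA \cite{BT,BT2,BBW}; Liu \cite{Liu} gives a concise smooth version. The closest result to the RAPID theorem is that of Helou, Zibetti and Herman \cite{HZH}, whose scheme contains the same momentum rule and whose proof tracks the extra decrease of the objective.

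\textbf{(ii) One test point.} Tseng \cite{Tseng} applies the inequality once, at a convex combination of those two points. He then converts the distances that appear into distances from $x^*$ to an auxiliary sequence. The proof in \cite{ZS} takes this route. A recent variant, presented for smooth functions in \cite[Section 4.5]{Survey}, builds a new function at each iteration by contracting toward the current iterate. It runs gradient descent on these functions and identifies the outcome with the accelerated method.

\subsection{Our Contributions}

The first contribution is a proof that uses only the ordinary energy
\begin{equation}\label{eq:E}
E(p,d)=f(p)-f(x^*)+\tfrac L2\|d\|^2
\end{equation}
of a particle with position $p$ and velocity $d$. It is well known that an inertial step does not increase this energy \cite{CD,BBW}. The accelerated rate is normally obtained by a separate, longer calculation; compare parts (i) and (ii) of \cite[Lemma 3.2]{BBW}. We replace that calculation with the observation that $E(\rho^2p,\rho d)\le\rho^2E(p,d)$ when the origin is at $x^*$. There is no weighted pair of inequalities, no conversion to an extrapolated sequence, and no family of auxiliary functions.

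The second contribution consists of two by-products. The line search term can be doubled, and the same proof covers the second RAPID update, with a correction to the weight of its error term.

The novelty we claim is in the derivation. After rescaling, our energy equals the classical Lyapunov function, and our shrunken position is Tseng's test point. Here both are read off the update rule instead of being chosen and then verified. Recursions with a contraction factor are familiar from estimate sequences \cite{N04}, and Suh, Roh and Ryu \cite{SRR} used dilations about a minimizer to derive energy laws in continuous time.

Section \ref{sec:alg} recalls the method, Section \ref{sec:analysis} contains the proofs, and Section \ref{sec:con} concludes.

\section{Algorithms}\label{sec:alg}

\begin{mydef}[Proximity Operator]
For $u\in\mathbb R^n$, let
$\prox_{f_2/L}(u)=\argmin_x\{f_2(x)+\frac L2\|x-u\|^2\}$.
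\end{mydef}

RAPID starts from $y_0=v_0=x_0$ and $\eta_0=1$. In \cite{ZS}, $x_0=0$; we allow any $x_0\in\mathbb R^n$. Iteration $t\ge1$ has four steps.
\begin{itemize}
\item[Step 1:] Compute $x_t=\prox_{f_2/L}\big(v_{t-1}-\frac1L\nabla f_1(v_{t-1})\big)$.
\item[Step 2:] Set $y_t=\theta_tx_t$, where $\theta_t$ minimizes $f(\theta x_t)+\frac L2\|\theta x_t-x_t\|^2$.
\item[Step 3:] Let $\eta_t\in(0,1)$ be the positive root of $\eta_t^2=(1-\eta_t)\eta_{t-1}^2$.
\item[Step 4:] Form $v_t$ by the first rule below (RAPID-I) or by the second (RAPID-II):
\begin{align}
v_t&=\eta_t(1-\eta_{t-1}^{-1})\,y_{t-1}+\eta_t\eta_{t-1}^{-1}\,x_t+(1-\eta_t)\,y_t,\label{eq:I}\\
v_t&=\eta_t(1-\eta_{t-1}^{-1})\,y_{t-1}+\eta_t\eta_{t-1}^{-1}\,y_t+(1-\eta_t)\,y_t.\label{eq:II}
\end{align}
\end{itemize}
Step 2 incorporates the hypothesis $\lambda_\theta=1/L$ of the original theorem. That theorem leaves the step size and a constant $z_0$ unspecified. Its proof uses step size $1/L$ and $z_0=x_0$, and so do we.

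\section{Algorithm Analysis}\label{sec:analysis}

We need one lemma. It is the basic proximal gradient inequality of \cite{BT}, written in terms of the energy \eqref{eq:E}, and we include its proof.

\begin{lemma}[Undamped Step]\label{lem:step}
Let $f(p)<\infty$, $v=p+d$ and $x=\prox_{f_2/L}(v-\frac1L\nabla f_1(v))$. Then
\[
E(x,x-p)\le E(p,d).
\]
\end{lemma}

\begin{proof}
Let $g=\nabla f_1(v)$. Then
\begin{align*}
f_1(x)-f_1(v)&\le\langle g,x-v\rangle+\tfrac L2\|v-x\|^2 &&\text{($\nabla f_1$ is $L$-Lipschitz)},\\
f_1(v)-f_1(p)&\le\langle g,v-p\rangle &&\text{($f_1$ is convex)},\\
f_2(x)-f_2(p)&\le\langle L(v-x)-g,\,x-p\rangle &&\text{($L(v-x)-g\in\partial f_2(x)$)},
\end{align*}
where the inclusion is the optimality condition for $x$. The right sides add up to
$\frac L2\|v-x\|^2+L\langle v-x,x-p\rangle=\frac L2\|d\|^2-\frac L2\|x-p\|^2$.
\end{proof}

\begin{thm}[Zhang and Saligrama]\label{thm:I}
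With update \eqref{eq:I}, for every $T\ge1$,
\begin{equation}\label{eq:main}
f(\theta_Tx_T)-f(x^*)\le\frac{2L}{(T+1)^2}
\left[\|x^*-x_0\|^2-\sum_{t=1}^T\frac{\|x_t-\theta_tx_t\|^2}{\eta_{t-1}^2}\right].
\end{equation}
\end{thm}

\begin{proof}
Comparing $\theta_t$ with $\theta=1$ gives all we need from Step 2:
\begin{equation}\label{eq:gain}
\delta_t:=f(x_t)-f(y_t)\ge\tfrac L2\|x_t-y_t\|^2.
\end{equation}
This inequality and Step 1 do not depend on the choice of origin. Neither does \eqref{eq:I}, whose coefficients sum to one. So we may assume $x^*=0$ and, subtracting a constant, $f(0)=0$.

Let $\rho_t=\sqrt{1-\eta_t}$, so that $\rho_0=0$ and $\rho_t=\eta_t/\eta_{t-1}$ for $t\ge1$. Then \eqref{eq:I} reads
\begin{equation}\label{eq:split}
v_t=\rho_t^2y_t+\rho_td_t,\qquad\text{where } d_t=x_t-\rho_{t-1}^2y_{t-1}.
\end{equation}
Lemma \ref{lem:step} and the convexity bound $f(\rho_t^2y_t)\le\rho_t^2f(y_t)$ give, for $t\ge1$,
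\begin{equation}\label{eq:key}
\boxed{\;E(x_{t+1},d_{t+1})\le E(\rho_t^2y_t,\rho_td_t)\le\rho_t^2\,E(y_t,d_t).\;}
\end{equation}
For the first step, the lemma gives $E(x_1,d_1)\le E(0,x_0)=\frac L2\|x_0\|^2$. Add to this the inequalities \eqref{eq:key} for $1\le t<T$, each divided by $\eta_t^2$. Since $E(x_t,d_t)=E(y_t,d_t)+\delta_t$, the result is
\begin{equation}\label{eq:sum}
\frac{E(y_T,d_T)}{\eta_{T-1}^2}+\sum_{t=1}^T\frac{\delta_t}{\eta_{t-1}^2}\le\frac L2\|x_0\|^2.
\end{equation}
Finally, $\eta_t^{-1}-\eta_{t-1}^{-1}=\frac{1-\rho_t}{1-\rho_t^2}\ge\frac12$, so $\eta_{T-1}^{-1}\ge\frac{T+1}2$. Inserting this bound, $E(y_T,d_T)\ge f(y_T)\ge0$ and \eqref{eq:gain} into \eqref{eq:sum} proves \eqref{eq:main}.
\end{proof}

The proof of the main theorem is complete. The rest of this section records the two by-products.

\textbf{Doubling the line search term.} In Step 2, compare $y_t$ with $y_t+s(x_t-y_t)$ for $0<s<1$. By convexity,
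\[
\tfrac L2\|x_t-y_t\|^2\le s\delta_t+\tfrac L2(1-s)^2\|x_t-y_t\|^2.
\]
Thus $\delta_t\ge\frac L2(2-s)\|x_t-y_t\|^2$, and letting $s\to0$ gives $\delta_t\ge L\|x_t-y_t\|^2$. By \eqref{eq:sum}, the sum in \eqref{eq:main} can be multiplied by two.

\begin{thm}\label{thm:II}
With update \eqref{eq:II}, let $p_t=(1-\eta_t)y_t+\eta_tx^*$ and $\xi_t=\|x_t-p_{t-1}\|^2-\|y_t-p_{t-1}\|^2$. For every $T\ge1$,
\[
f(\theta_Tx_T)-f(x^*)\le\frac{2L}{(T+1)^2}
\left[\|x^*-x_0\|^2-\sum_{t=1}^T\frac{\|x_t-\theta_tx_t\|^2+\xi_t}{\eta_{t-1}^2}\right].
\]
\end{thm}

\begin{proof}
Normalize as before, so that $p_t=\rho_t^2y_t$. Update \eqref{eq:II} is again $v_t=\rho_t^2y_t+\rho_td_t$, now with $d_t=y_t-p_{t-1}$. The energy that Lemma \ref{lem:step} bounds at step $t$ is
\[
E(x_t,x_t-p_{t-1})=E(y_t,d_t)+\delta_t+\tfrac L2\xi_t.
\]
Hence \eqref{eq:sum} holds with $\delta_t+\frac L2\xi_t$ in place of $\delta_t$, and we conclude as in Theorem \ref{thm:I}.
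\end{proof}

Theorem 2 of \cite{ZS} is printed with $\xi_t$ where we have $\xi_t/\eta_{t-1}^2$. The last displayed line of its proof moves $\xi_{t+1}$ inside a factor $\eta_t^2$ without dividing by that factor. Our version implies the printed one when all $\xi_t\ge0$; we make no claim about the printed one otherwise. The main theorem is not affected.

\section{Conclusion}\label{sec:con}

We have proved the RAPID bound from the regrouping \eqref{eq:split}, which is valid for every choice of origin. Seen from a minimizer, an iteration shrinks the state, takes an undamped step, and performs a line search. The shrinking multiplies the energy by at most $\rho_t^2$, the step does not increase it, and the line search subtracts $\delta_t$. The accelerated rate is the product of the shrinking factors, $\rho_1^2\cdots\rho_{T-1}^2=\eta_{T-1}^2\le4/(T+1)^2$.

\end{document}
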